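\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Damped time stepping as a robust preconditioner\\
for mass-lumped hyperbolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct preconditioners for tracking-type optimal control of the wave
equation with $L_2$ regularization and without inequality constraints. The
discretization uses mass-lumped linear finite elements and the leapfrog scheme
under a strict CFL condition. If control and observation act in the whole
domain, one forward and one backward explicit sweep with a multilevel damping
term precondition the Schur complement uniformly for all regularization
parameters $\varrho>0$. This holds on uniformly refined meshes, for bounded,
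uniformly elliptic coefficients that are measurable in space and of bounded
variation in time. A problem with $N$ space-time unknowns is thus solved to
relative accuracy $\varepsilon$ in $O(N\log(2/\varepsilon))$ operations,
uniformly in $\varrho$. For time-independent coefficients, we also treat control
and observation on one and the same arbitrary subdomain, part of the boundary,
or set of nodes. With $n$ time steps, $O(\log n)$ damped sweeps then give a
condition number bounded by an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb R^d$, $d=1,2,3$, be a bounded Lipschitz polytope, and
let $Q=\Omega\times(0,T)$. Given a target $y_d\in L_2(Q)$ and a regularization
parameter $\varrho>0$, our model problem is to minimize
\begin{equation}\label{eq:cost}
 \frac12\|y-y_d\|_{L_2(Q)}^2+\frac\varrho2\|u\|_{L_2(Q)}^2
\end{equation}
over all states $y$ and controls $u$ that satisfy the wave equation
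\begin{equation}\label{eq:wave}
 \partial_{tt}y-\operatorname{div}(\alpha\nabla y)=u\ \text{ in }Q,\qquad
 y|_{\partial\Omega}=0,\qquad y|_{t=0}=\partial_ty|_{t=0}=0 .
\end{equation}
After discretization with mass lumping and elimination of the control, the
discrete state solves a symmetric positive definite Schur-complement system
\begin{equation}\label{eq:SC}
 Sy:=(\varrho B^*B+M)\,y=y_{dh}
\end{equation}
with $N$ unknowns. Here $B$ is the discrete wave operator and $M$ represents
the $L_2$ inner product. We ask whether \eqref{eq:SC} can be solved at the cost
of a few simulations of \eqref{eq:wave}, whatever the value of $\varrho$.

Our starting point is the work of Langer, L\"oscher, Steinbach, and Yang
\cite{LLSY}. For Poisson's equation and $\varrho=h^4$, where $h$ is the mesh
size, they show that the mass-lumped Schur complement is spectrally equivalent
to the lumped mass matrix. The preconditioned conjugate gradient (PCG) method
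then has optimal complexity. To resolve the control, they propose to freeze
$\varrho$ and to refine further. The diagonal preconditioner deteriorates like
$\varrho h^{-4}$ in this stage, and they refer to multigrid methods. They also
name hyperbolic state equations as a topic for further work, and treat them in
\cite{LLSYwave} on space-time meshes, again with $\varrho=h^4$ for the $L_2$
regularization; see also \cite{LLSYstate}. The range $h^4\ll\varrho\ll1$, in
which the control is both cheap and resolved, is not covered.

For elliptic and parabolic equations, this range is handled by the matching
preconditioner $\varrho(B+\varrho^{-1/2})^*(B+\varrho^{-1/2})$ of Pearson,
Stoll, and Wathen \cite{PSW,PW}. Liu and Pearson \cite{LP} adapted it to an
implicit scheme for the wave equation. However, a shift does not remove the
resonances of the wave operator; see Section~\ref{sec:comparison}. Beigl, Sogn,
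and Zulehner \cite{BSZ} found $\varrho$-robust block preconditioners, even for
limited observation, but one of the blocks is itself an operator of the type
\eqref{eq:SC}. Fast transforms in time lead to the preconditioners of Wu and
Liu \cite{WL} and of Hon, Dong, and Serra-Capizzano \cite{HDS}. Their basic
versions need either a spatial operator with a fast diagonalization, or a
solver for a family of shifted Helmholtz problems. Such problems are hard for
iterative methods when the shift is small \cite{EG}. We are not aware of a
published $\varrho$-robust solver for \eqref{eq:SC} of proven linear complexity.

In this paper, we add artificial damping to the matching factor. Put
$\kappa=\varrho^{-1/2}$, and consider a spatial eigenvalue $\lambda$ and a time
frequency $\nu$. The symbol $(\lambda-\nu^2)^2+\kappa^2$ of $\varrho^{-1}S$ is
uniformly comparable to
\begin{equation}\label{eq:symbol}
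 \big|\lambda+\kappa-\nu^2+\mathrm i\,\nu\,\kappa(\lambda+\kappa)^{-1/2}\big|^2 .
\end{equation}
This is an approximate version of the spectral factorization known from
linear-quadratic control theory \cite{Kalman,BPD}. It calls for a nonlocal
damping operator of order $-1$. Cheap approximations of this operator do not
commute with the stiffness matrix, and spectral equivalence is in general lost
when a factor is squared. The main point of our analysis is that a plain
additive multilevel operator is nevertheless sufficient, without any elliptic
regularity.

Section~\ref{sec:lumping} builds this operator from the lumped mass matrices of
a uniformly refined mesh hierarchy. In Section~\ref{sec:pcg}, we prove that the
resulting preconditioner is robust in $\varrho$ and costs $O(N)$ operations. We
assume a strict CFL condition and a bounded, uniformly elliptic coefficient of
bounded variation in time. Section~\ref{sec:local} deals with local and boundary
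control, for time-independent coefficients and with the state observed where
the control acts. There we replace the levels in space by frequency bands in
time, at the price of one logarithm in the work. Section~\ref{sec:comparison}
shows that constant viscous damping cannot replace the multilevel term. All
operation counts refer to exact arithmetic and assembled matrices.

\section{Mass-Lumping and Multilevel Damping}\label{sec:lumping}

Let $\mathcal T_1,\dots,\mathcal T_L$ be nested, shape-regular, quasi-uniform
simplicial meshes of $\Omega$, obtained by uniform refinement, with mesh sizes
$h_\ell=2^{1-\ell}h_1$. Let $V_\ell\subset H_0^1(\Omega)$ be the space of
continuous, piecewise linear functions on $\mathcal T_\ell$, and let $I_\ell$
be the nodal interpolation. The lumped inner product is
$(v,w)_\ell=\int_\Omega I_\ell(vw)\,dx$. For $v\in V_\ell$, we have
\begin{equation}\label{eq:lump}
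 \|v\|_{L_2(\Omega)}^2\le(v,v)_L\le(v,v)_\ell\le(d+2)\|v\|_{L_2(\Omega)}^2 .
\end{equation}
The outer inequalities are in \cite[Lemma~1]{LLSY}. The inner one follows by
applying $I_L$ to the pointwise inequality $v^2\le I_\ell(v^2)$. We write
$h=h_L$, $V_h=V_L$, $n_h=\dim V_h$, $(\cdot,\cdot)=(\cdot,\cdot)_L$, and
$|v|^2=(v,v)$. Adjoints and inequalities between operators on $V_h$ refer to
this inner product.

Let $\tau=T/n$, $t_k=k\tau$, and $N=n\,n_h$. For every $t$, let
$\alpha(\cdot,t)$ be a measurable, symmetric matrix field with eigenvalues in
$[\underline\alpha,\overline\alpha]\subset(0,\infty)$. We define $A$,
$A_0,\dots,A_n$, and $M$ on $V_h$ by
\begin{gather*}
 (Av,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad
 (A_kv,w)=\int_\Omega\alpha(x,t_k)\nabla v\cdot\nabla w\,dx,\\
 (Mv,w)=\int_\Omega vw\,dx .
\end{gather*}
Owing to mass lumping, these operators are sparse in the nodal basis. We assume
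bounded variation in time and a strict CFL condition:
\begin{gather}
 \sum_{k=1}^n\delta_k\le c_{\rm var},\qquad
 \delta_k:=\|\alpha(\cdot,t_k)-\alpha(\cdot,t_{k-1})\|_{L_\infty(\Omega)},
 \label{eq:BV}\\
 \tau^2A_k\le\sigma I\quad\text{for all }k,\text{ with some }\sigma<4 .
 \label{eq:CFL}
\end{gather}
We set $\delta_0=0$, and fix a damping parameter $\gamma>0$ with
$\sigma+\gamma^2<4$. The constants hidden in $\lesssim$ and $\simeq$ depend
only on $\mathcal T_1$, the shape regularity and quasi-uniformity of the
meshes, $\underline\alpha$, $\overline\alpha$, $c_{\rm var}$, $\sigma$, and
$\gamma$. They do not depend on $\varrho$, $h$, $\tau$, or $n$.

A discrete state is a vector $y=(y^1,\dots,y^n)\in V_h^n$, always completed by
$y^0=y^{-1}=0$. Its velocity and acceleration are
\[
 v^k=\frac{y^k-y^{k-1}}\tau,\qquad a^k=\frac{v^{k+1}-v^k}\tau .
\]
The leapfrog discretization of \eqref{eq:wave} is $By=u$, where
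\[
 (By)^k=a^k+A_ky^k,\qquad k=0,\dots,n-1 .
\]
For sequences, we write $\|w\|^2=\tau\sum_k|w^k|^2$. Let $y_d^k$ be the mean of
$y_d$ over $(t_{k-1},t_k)$. The discrete problem is to minimize
\begin{equation}\label{eq:dcost}
 \frac\tau2\sum_{k=1}^n\|y^k-y_d^k\|_{L_2(\Omega)}^2+\frac\varrho2\|u\|^2
 \quad\text{subject to }By=u .
\end{equation}
Its optimality condition is \eqref{eq:SC}, with
$(y_{dh}^k,w)=\int_\Omega y_d^kw\,dx$ for $w\in V_h$.

With $\kappa=\varrho^{-1/2}$, we introduce
\[
 \Lambda=(A+\kappa I)^{1/2},\quad \Lambda_k=(A_k+\kappa I)^{1/2},\quad
 |w|_s=|\Lambda^sw|,\quad \|w\|_s^2=\tau\sum_k|w^k|_s^2 .
\]
Note that $\Lambda,\Lambda_k\ge\sqrt\kappa\,I$. The L\"owner--Heinz inequality
states that $0<X\le Y$ implies $X^r\le Y^r$ for $0\le r\le1$. It gives
$\Lambda_k^{2s}\simeq\Lambda^{2s}$ for $|s|\le1$. Moreover,
$\Lambda_k^2\le(1+\delta_k/\underline\alpha)\Lambda_{k-1}^2$, and the same
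holds with $k$ and $k-1$ interchanged. Hence it also gives
\begin{equation}\label{eq:jump}
 \big|\big((\Lambda_k^{2s}-\Lambda_{k-1}^{2s})v,w\big)\big|
 \lesssim\delta_k\,|v|_s|w|_s,\qquad|s|\le1 .
\end{equation}

We now construct a substitute for $\Lambda^{-1}$, in the spirit of
\cite{BPX,BPV}. Define the lumped projection $\Pi_\ell:V_h\to V_\ell$ by
$(\Pi_\ell r,w)_\ell=(r,w)$ for all $w\in V_\ell$, and set
\begin{equation}\label{eq:G}
 G=\sum_{\ell=1}^L(g_\ell-g_{\ell+1})\Pi_\ell,\qquad
 g_\ell=(h_\ell^{-2}+\kappa)^{-1/2}\ \ (\ell\le L),\qquad g_{L+1}=0 .
\end{equation}
An application of $G$ consists of restrictions, diagonal scalings, and
prolongations. It costs $O(n_h)$ operations.

\begin{lemma}\label{lem:G}
The operator $G$ is self-adjoint and satisfies
\[
 0<G\le\kappa^{-1/2}I,\qquad G\simeq\Lambda^{-1},\qquad
 |Gw|\lesssim|w|_{-1}\quad\text{for all }w\in V_h .
\]
\end{lemma}

\begin{proof}
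Let $Q_\ell$ be the $(\cdot,\cdot)$-orthogonal projection onto $V_\ell$, with
$V_0=\{0\}$, and let $\Delta_\ell=Q_\ell-Q_{\ell-1}$. We use the multilevel
norm equivalence
\begin{equation}\label{eq:BPX}
 \|\nabla w\|_{L_2(\Omega)}^2\simeq
 \sum_{\ell=1}^Lh_\ell^{-2}|\Delta_\ell w|^2,\qquad w\in V_h .
\end{equation}
For $L_2$ projections and norms, this is the classical result of
\cite{BY,Oswald}. It carries over by \eqref{eq:lump}, because in either inner
product the right-hand side is equivalent to
$\sum_\ell h_\ell^{-2}\operatorname{dist}(w,V_{\ell-1})^2$.

Since $(\Pi_\ell r,w)=(\Pi_\ell r,\Pi_\ell w)_\ell$, the operator $\Pi_\ell$ is
self-adjoint, and
$(\Pi_\ell r,r)=\sup_{0\ne w\in V_\ell}(r,w)^2/(w,w)_\ell$. Thus
\eqref{eq:lump} gives $Q_\ell/(d+2)\le\Pi_\ell\le Q_\ell$. The weights in
\eqref{eq:G} are positive, so that
\[
 \frac1{d+2}\,\overline G\le G\le\overline G
 :=\sum_\ell(g_\ell-g_{\ell+1})Q_\ell=\sum_\ell g_\ell\Delta_\ell
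 \le\kappa^{-1/2}I .
\]
By \eqref{eq:BPX}, $\Lambda^2\simeq\overline G^{\,-2}$. Hence
$\Lambda^{-1}\simeq\overline G$, which proves the first two assertions.

For the third one, we first show that
\begin{equation}\label{eq:H1}
 \|\nabla\Pi_\ell r\|_{L_2(\Omega)}\lesssim\|\nabla r\|_{L_2(\Omega)} .
\end{equation}
Let $x_i$ be an interior node of $\mathcal T_\ell$, with hat function
$\varphi_i$ and support $\omega_i$. Then
$(\Pi_\ell r)(x_i)=\int I_L(r\varphi_i)\,dx/\int\varphi_i\,dx$ is a weighted
mean of $r$. For every constant $c$, it follows that
$|(\Pi_\ell r)(x_i)-c|\lesssim h_\ell^{-d/2}\|r-c\|_{L_2(\omega_i)}$. Let $e$
be an element of $\mathcal T_\ell$ with patch $\omega_e$. If $e$ has no vertex
on $\partial\Omega$, we choose for $c$ the mean of $r$ over $\omega_e$ and use
Poincar\'e's inequality. Otherwise, we choose $c=0$ and use Friedrichs'
inequality. In both cases,
$\|\nabla\Pi_\ell r\|_{L_2(e)}\lesssim\|\nabla r\|_{L_2(\omega_e)}$, and
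summation gives \eqref{eq:H1}.

By \eqref{eq:BPX}, \eqref{eq:H1}, and $0\le\Pi_\ell\le I$, the operator norm of
$\Delta_i\Pi_\ell\Delta_j$ is $\lesssim\min\{1,h_i/h_j\}$. This operator
vanishes unless $\ell\ge\max\{i,j\}$. The weights of these levels add up to
$g_{\max\{i,j\}}\le h_{\max\{i,j\}}$. Therefore,
\[
 h_i^{-1}|\Delta_iG\Delta_jr|\lesssim2^{-|i-j|}|\Delta_jr| .
\]
Young's convolution inequality and \eqref{eq:BPX} yield
$\|\nabla Gr\|_{L_2(\Omega)}\lesssim|r|$. Since also $\kappa|Gr|^2\le|r|^2$,
the operator $\Lambda G$ is uniformly bounded. So is its adjoint $G\Lambda$.
\end{proof}

\noindent
Guided by \eqref{eq:symbol}, we define the damped wave operator
\begin{equation}\label{eq:P}
 (Py)^k=(By)^k+\kappa\,y^{k+1}+\gamma\kappa\,Gv^k,\qquad k=0,\dots,n-1 .
\end{equation}
The equation $Py=f$ is solved in $O(N)$ operations by the explicit recursion
\begin{equation}\label{eq:sweep}
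 (1+\kappa\tau^2)\,y^{k+1}
 =2y^k-y^{k-1}+\tau^2\big(f^k-A_ky^k-\gamma\kappa\,Gv^k\big).
\end{equation}
The coefficients of $y^{k+1}$, $y^k$, and $y^{k-1}$ in \eqref{eq:P} are
self-adjoint, and only the middle one depends on $k$. Consequently, for
$p=(p^0,\dots,p^{n-1})$,
\begin{equation}\label{eq:reversal}
 (P^*p)^{n-k}=(\widetilde P\widetilde p)^k,\qquad
 \widetilde p^{\,k}=p^{n-k},
\end{equation}
where $\widetilde P$ is \eqref{eq:P} with $A_{n-k}$ in place of $A_k$. Thus
$P^*$ is inverted by the same recursion, run backward in time. Our
preconditioner is $\varrho P^*P$.

\section{Spectral Equivalence and PCG Iteration}\label{sec:pcg}

We have to compare $\|Py\|$ with $\|By\|+\kappa\|y\|$. Since $G$ and $A_k$ do
not commute, the energy method does not give the required stability of $P$ in
the norm $\|\cdot\|$. It does give stability half an order higher.

\begin{lemma}\label{lem:half}
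If $\tau\sqrt\kappa\le8$, then $\kappa\|y\|_{1/2}\lesssim\|Py\|_{1/2}$ for all
$y\in V_h^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:CFL}, we have $\tau\Lambda\lesssim I$ and
$\tau\Lambda_k\lesssim I$. Let $f=Py$ and $\Phi=\kappa^{-1}\|f\|_{1/2}$. We use
the averages
\[
 m^k=\frac{y^k+y^{k-1}}2,\qquad \bar m^k=\frac{m^{k+1}+m^k}2,\qquad
 \bar v^k=\frac{v^{k+1}+v^k}2=\frac{m^{k+1}-m^k}\tau ,
\]
for which
\begin{equation}\label{eq:avg}
 y^k=\bar m^k-\frac{\tau^2}4a^k,\qquad
 y^{k+1}=\bar m^k+\tau\bar v^k+\frac{\tau^2}4a^k,\qquad
 v^k=\bar v^k-\frac\tau2a^k .
\end{equation}
Inserting these identities into \eqref{eq:P}, we obtain
\begin{equation}\label{eq:mid}
 W_ka^k+\Gamma\bar v^k+\Lambda_k^2\bar m^k=f^k ,
\end{equation}
where
\[
 W_k=\Big(1+\frac{\kappa\tau^2}4\Big)I-\frac{\tau^2}4A_k
      -\frac{\gamma\kappa\tau}2G,\qquad
 \Gamma=\kappa(\gamma G+\tau I).
\]
Lemma~\ref{lem:G} and $\tau I\lesssim\Lambda^{-1}$ imply
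$\Gamma\simeq\kappa\Lambda^{-1}$. From $0<G\le\kappa^{-1/2}I$ and
\eqref{eq:CFL}, we get
\[
 17\,I\ge W_k\ge
 \frac{4-\sigma-\gamma^2+(\tau\sqrt\kappa-\gamma)^2}4\,I\gtrsim I .
\]
By \eqref{eq:jump}, the operator norms of $W_k-W_{k-1}$ and of
$\sqrt\kappa\,(\Lambda_k^{-1}-\Lambda_{k-1}^{-1})$ are $\lesssim\delta_k$.

We first estimate the velocity. Set $E^0=0$ and
\[
 E^{k+1}=(W_kv^{k+1},v^{k+1})+|\Lambda_km^{k+1}|^2
 \simeq|v^{k+1}|^2+|m^{k+1}|_1^2 .
\]
Testing \eqref{eq:mid} with $2\tau\bar v^k$ gives
\begin{align*}
 E^{k+1}+2\tau(\Gamma\bar v^k,\bar v^k)
 &=(W_kv^k,v^k)+|\Lambda_km^k|^2+2\tau(f^k,\bar v^k)\\
 &\le(1+c\,\delta_k)E^k+\tau(\Gamma\bar v^k,\bar v^k)
   +c\,\tau\kappa^{-1}|f^k|_{1/2}^2 .
\end{align*}
The discrete Gronwall lemma and \eqref{eq:BV} yield
\begin{equation}\label{eq:energy}
 \max_kE^k\lesssim\kappa\,\Phi^2,\qquad\|\bar v\|_{-1/2}\lesssim\Phi .
\end{equation}
Since $|\Gamma w|_{1/2}\lesssim\kappa|w|_{-1/2}$, the sequence
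$r=f-\Gamma\bar v$ satisfies $\|r\|_{1/2}\lesssim\kappa\Phi$.

To estimate the displacement, we test \eqref{eq:mid} with
$\tau\Lambda_k^{-1}\bar m^k$. With the bilinear form
$b_k(v,m)=(W_kv,\Lambda_k^{-1}m)$, the discrete product rule reads
\[
 \tau b_k(a^k,\bar m^k)
 =b_k(v^{k+1},m^{k+1})-b_k(v^k,m^k)-\tau b_k(\bar v^k,\bar v^k).
\]
Summation over $k$ gives
\begin{align}
 \tau\sum_{k=0}^{n-1}(\Lambda_k\bar m^k,\bar m^k)
 ={}&\tau\sum_{k=0}^{n-1}(r^k,\Lambda_k^{-1}\bar m^k)
    +\tau\sum_{k=0}^{n-1}b_k(\bar v^k,\bar v^k)\notag\\
   &-b_{n-1}(v^n,m^n)+\sum_{k=1}^{n-1}(b_k-b_{k-1})(v^k,m^k).
 \label{eq:virial}
\end{align}
The first term on the right is at most
$\kappa^{-1}\|r\|_{1/2}\|\bar m\|_{1/2}\lesssim\Phi\|\bar m\|_{1/2}$. In the
second term, all parts of $W_k$ except $G$ commute with $\Lambda_k$, and
\[
 \kappa\tau\,|(Gw,\Lambda_k^{-1}w)|
 \lesssim\kappa\tau\,|w|_{-1/2}\,|\Lambda_k^{-3/2}w|
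 \lesssim\tau\sqrt\kappa\,|w|_{-1/2}^2 .
\]
So this term is $\lesssim\|\bar v\|_{-1/2}^2\lesssim\Phi^2$. By \eqref{eq:BV},
the last line of \eqref{eq:virial} is bounded by a multiple of
\[
 \kappa^{-1/2}\max_k|v^k|\,|m^k|\lesssim\kappa^{-1}\max_kE^k\lesssim\Phi^2 .
\]
We conclude that $\|\bar m\|_{1/2}\lesssim\Phi$.

Finally, $a^k=W_k^{-1}(r^k-\Lambda_k^2\bar m^k)$, and hence
\[
 \tau^2\|a\|_{1/2}\lesssim\tau^{3/2}\|a\|
 \lesssim\tau^{3/2}\kappa^{-1/4}\|r\|_{1/2}+\|\bar m\|_{1/2}\lesssim\Phi .
\]
Also $\tau\|\bar v\|_{1/2}\lesssim\|\bar v\|_{-1/2}\lesssim\Phi$. The second
identity in \eqref{eq:avg} now gives $\|y\|_{1/2}\lesssim\Phi$.
\end{proof}

\noindent
The symmetry \eqref{eq:reversal} allows us to return to the norm $\|\cdot\|$.
The argument is the finite-dimensional case of a theorem of Lax \cite{Lax}.

\begin{lemma}\label{lem:stab}
For all $\varrho>0$ and $y\in V_h^n$, we have $\kappa\|y\|\lesssim\|Py\|$.
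\end{lemma}

\begin{proof}
Let $\tau\sqrt\kappa\le8$. The assumptions \eqref{eq:BV} and \eqref{eq:CFL} are
invariant under time reversal. By Lemma~\ref{lem:half} and
\eqref{eq:reversal}, both $P^{-1}$ and $(P^*)^{-1}$ have norm
$\lesssim\kappa^{-1}$ with respect to $\|\cdot\|_{1/2}$. The spectral radius of
$(P^*)^{-1}P^{-1}$ is therefore $\lesssim\kappa^{-2}$. This spectral radius is
the square of the norm of $P^{-1}$ with respect to $\|\cdot\|$.

If $\tau\sqrt\kappa>8$, then $\|By\|\le8\tau^{-2}\|y\|\le\kappa\|y\|/8$. Since
$\gamma<2$, we also have
$\gamma\kappa\|Gv\|\le4\sqrt\kappa\,\tau^{-1}\|y\|\le\kappa\|y\|/2$. Hence
$\|Py\|\ge3\kappa\|y\|/8$.
\end{proof}

\noindent
It remains to control the damping term. For this we prove an inequality of
Landau--Kolmogorov type. Its multiplicative form is needed for an absorption
argument.

\begin{lemma}\label{lem:landau}
For all $\varrho>0$ and $y\in V_h^n$, the velocity $v=(v^k)_{k=0}^n$ satisfies
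\[
 \|v\|_{-1}^2\lesssim\|y\|^2+\kappa^{-1}\|By\|\,\|y\| .
\]
\end{lemma}

\begin{proof}
If $\kappa\tau^2\ge(4-\sigma)/2$, then
$\|v\|_{-1}\le2(\tau\sqrt\kappa)^{-1}\|y\|\lesssim\|y\|$. Otherwise,
$\tau^2\Lambda_k^2\le\sigma'I$ with $\sigma'=(4+\sigma)/2<4$. Set
$R_k=\Lambda_k^{-2}$, $X=\|v\|_{-1}$, and
\begin{equation}\label{eq:q}
 q^k=(By)^k+\kappa y^k=a^k+\Lambda_k^2y^k .
\end{equation}
Since $(y^{k+1},y^k)\ge-\tau^2|v^{k+1}|^2/4$, the weak energy satisfies
\[
 \mathcal E^{k+1}:=(R_kv^{k+1},v^{k+1})+(y^{k+1},y^k)
 \ge\Big(1-\frac{\sigma'}4\Big)(R_kv^{k+1},v^{k+1})
 \gtrsim|v^{k+1}|_{-1}^2 .
\]
We set $\mathcal E^0=0$, test \eqref{eq:q} with $\tau R_k(v^{k+1}+v^k)$, and
use \eqref{eq:jump}. This gives
\[
 \mathcal E^{k+1}\le(1+c\,\delta_k)\mathcal E^k
 +c\,\tau\kappa^{-1/2}|q^k|\,|v^{k+1}+v^k|_{-1} .
\]
By Gronwall's lemma, $\max_k|v^k|_{-1}^2\lesssim\kappa^{-1/2}\|q\|X$. Moreover,
\[
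 |y^k|_{-1}^2=\tau\sum_{j=1}^k(\Lambda^{-2}v^j,y^j+y^{j-1})
 \le2\kappa^{-1/2}\|y\|X .
\]
Multiplying these two estimates, we find
\begin{equation}\label{eq:trace}
 \max_k|v^k|_{-1}|y^k|_{-1}\lesssim X\big(\kappa^{-1}\|q\|\,\|y\|\big)^{1/2}.
\end{equation}
Now we test \eqref{eq:q} with $\tau R_ky^k$ and sum by parts:
\begin{align*}
 \tau\sum_{k=0}^{n-1}(R_kv^{k+1},v^{k+1})
 ={}&\tau\sum_{k=0}^{n-1}\big[\,|y^k|^2-(q^k,R_ky^k)\big]\\
    &+(v^n,R_{n-1}y^n)-\sum_{k=1}^{n-1}\big(v^k,(R_k-R_{k-1})y^k\big).
\end{align*}
By \eqref{eq:BV}, \eqref{eq:jump}, and \eqref{eq:trace}, it follows that
\[
 X^2\lesssim\|y\|^2+\kappa^{-1}\|q\|\,\|y\|
 +X\big(\kappa^{-1}\|q\|\,\|y\|\big)^{1/2}.
\]
Young's inequality and $\|q\|\le\|By\|+\kappa\|y\|$ complete the proof.
\end{proof}

\noindent
We can now prove our first main result.

\begin{theorem}\label{thm:main}
Let the meshes and the coefficient be as in Section~\ref{sec:lumping}. Assume
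\eqref{eq:BV} and \eqref{eq:CFL}, and let $\gamma>0$ satisfy
$\sigma+\gamma^2<4$. Then
\begin{equation}\label{eq:equiv}
 \underline c\,\varrho P^*P\le S=\varrho B^*B+M\le\overline c\,\varrho P^*P
 \qquad\text{for all }\varrho>0 .
\end{equation}
The positive constants $\underline c$ and $\overline c$ are independent of
$\varrho$, $h$, and $\tau$. They depend on $T$ only through the bound
$c_{\rm var}$ in \eqref{eq:BV}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:G} and~\ref{lem:landau},
\begin{equation}\label{eq:diff}
 \|Py-By\|\le\kappa\|y\|+\gamma\kappa\|Gv\|
 \lesssim\kappa\|y\|+\big(\kappa\|y\|\,\|By\|\big)^{1/2}.
\end{equation}
This gives $\|Py\|\lesssim\|By\|+\kappa\|y\|$. With Young's inequality, it also
gives
\[
 \|By\|\le\|Py\|+c\,\kappa\|y\|+\tfrac12\|By\| .
\]
Lemma~\ref{lem:stab} now shows that $\|By\|+\kappa\|y\|\lesssim\|Py\|$. Hence
$\varrho\|Py\|^2\simeq\varrho\|By\|^2+\|y\|^2$. Finally, $M\simeq I$ by
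\eqref{eq:lump}.
\end{proof}

\begin{corollary}\label{cor:pcg}
Under the assumptions of Theorem~\ref{thm:main}, let $(y,u)$ solve
\eqref{eq:dcost}, and let $\varepsilon\in(0,1)$. The PCG method for
\eqref{eq:SC} with the preconditioner $\varrho P^*P$ and zero initial guess
computes $\hat y$ and $\hat u=B\hat y$ with
\begin{equation}\label{eq:pcg}
 \tau\sum_{k=1}^n\|y^k-\hat y^k\|_{L_2(\Omega)}^2+\varrho\|u-\hat u\|^2
 \le\varepsilon^2\|y_d\|_{L_2(Q)}^2
\end{equation}
in $O(N\log(2/\varepsilon))$ operations and with $O(N)$ memory, uniformly in
$\varrho>0$.
\end{corollary}

\begin{proof}
The left-hand side of \eqref{eq:pcg} is the squared energy norm
$\|y-\hat y\|_S^2$. Testing \eqref{eq:SC} with $y$ gives
$\|y\|_S\le\|y_d\|_{L_2(Q)}$. If the condition number is at most $c_*$, then
$i$ steps of PCG reduce the energy norm of the error at least by the factor
$2\big((\sqrt{c_*}-1)/(\sqrt{c_*}+1)\big)^i$. Here
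$c_*=\overline c/\underline c$. Each step needs one multiplication by the
sparse operator $S$ and two sweeps \eqref{eq:sweep}.
\end{proof}

\begin{remark}
Source terms and initial data only change the right-hand side of
\eqref{eq:SC}. Weights in the cost functional that are bounded above and away
from zero, such as those of the trapezoidal rule, only change the constants in
\eqref{eq:equiv}. The proofs use no properties of $A_k$ other than
self-adjointness, $A_k\simeq A$, \eqref{eq:CFL}, and
$\pm(A_k-A_{k-1})\lesssim\delta_kA$. By Korn's inequality, they therefore cover
clamped linear elastodynamics under the same assumptions, with $G$ applied to
each component.
\end{remark}

\section{Local and Boundary Control}\label{sec:local}

If the control acts only on a part of $\overline\Omega$, artificial damping is
available only there. We now treat this case for time-independent coefficients,
assuming that the state is observed where the control acts. The construction is
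algebraic, and all norms and inner products in this section are Euclidean.

Let $\mathsf M$ be a symmetric positive definite matrix, and let $\mathsf C$ and
$\mathsf K$ be symmetric positive semidefinite, with
\begin{equation}\label{eq:stable}
 \tau^2\mathsf K\le4\mathsf M .
\end{equation}
Let $\mathsf E$ be any matrix with the same number of rows. For
$k=0,\dots,n-1$ and $y^0=y^{-1}=0$, we consider
\begin{equation}\label{eq:plant}
 \mathsf M\frac{y^{k+1}-2y^k+y^{k-1}}{\tau^2}
 +\mathsf C\frac{y^{k+1}-y^{k-1}}{2\tau}+\mathsf Ky^k=\mathsf Eu^k,
 \qquad(Fu)^k:=\mathsf E^\top y^{k+1}.
\end{equation}
The minimizer of $\frac12|Fu-z_d|^2+\frac\varrho2|u|^2$ solves
\begin{equation}\label{eq:H}
 Hu:=(I+\kappa^2F^\top F)u=\kappa^2F^\top z_d .
\end{equation}

For example, let $\mathsf M$ be the lumped mass matrix and $\mathsf K$ the
stiffness matrix. Let $\omega$ be a subdomain or a part of a Neumann boundary,
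and let $d_i$ be the integral of the $i$th hat function over $\omega$. We take
for $\mathsf E$ the matrix with the columns $\sqrt{d_i}\,\mathbf e_i$ for all
$d_i>0$. Then $\mathsf Eu^k$ is the lumped load vector of the control with the
nodal values $u_i^k/\sqrt{d_i}$. Moreover, $|u^k|$ and $|\mathsf E^\top y^k|$
are the lumped $L_2(\omega)$ norms of control and state. Point actuators at
nodes have the same form. In all these cases, $\mathsf E\mathsf E^\top$ is
diagonal. The matrix $\mathsf C$ can represent friction or a first-order
absorbing boundary condition.

Let $Z$ be the delay operator, $(Zu)^k=u^{k-1}$ with $u^{-1}=0$. We set
\[
 J=\lceil\log_2n\rceil+2,\qquad X_j=2^j(I-Z^2),\qquad
 \psi(x)=\frac{x^2}{(1+x)^3},
\]
and define the preconditioner $C$ by
\begin{equation}\label{eq:C}
 C^{-1}=\sum_{j=0}^J\mathcal R_j\mathcal R_j^\top,\qquad
 \mathcal R_j=\psi(X_j)\,(I+\kappa X_jF)^{-1}.
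\end{equation}
The equation $(I+\kappa X_jF)u=w$ means that
\[
 u^k=w^k-2^j\kappa\,\mathsf E^\top(y^{k+1}-y^{k-1}).
\]
It is thus solved by one sweep of \eqref{eq:plant} with the right-hand side
$\mathsf Ew^k$ and the damping matrix
$\mathsf C+2^{j+1}\kappa\tau\,\mathsf E\mathsf E^\top$. The band-pass filter
$\psi(X_j)$ is a product of five two-term recursions in time. It selects the
frequencies for which this amount of damping is appropriate. The transpose
$\mathcal R_j^\top$ is applied by the transposed recursions, backward in time.

\begin{lemma}\label{lem:passive}
The operator $F$ commutes with $Z$, and
\begin{equation}\label{eq:passive}
 |u|^2+\kappa^2|X_jFu|^2\le|(I+\kappa X_jF)u|^2\qquad\text{for all }u .
\end{equation}
\end{lemma}

\begin{proof}
The scheme is causal and its coefficients do not depend on $k$, so $FZ=ZF$. We
multiply \eqref{eq:plant} by $y^{k+1}-y^{k-1}=2\tau\bar v^k$, use the first
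identity in \eqref{eq:avg}, and sum over $k$. This gives
\[
 \big(u,(I-Z^2)Fu\big)
 =\Big(\big(\mathsf M-\tfrac{\tau^2}4\mathsf K\big)v^n,v^n\Big)
 +(\mathsf Km^n,m^n)+2\tau\sum_{k=0}^{n-1}(\mathsf C\bar v^k,\bar v^k)\ge0 .
\]
Expanding the right-hand side of \eqref{eq:passive} proves the claim.
\end{proof}

\noindent
This is the usual passivity of a mechanical system with collocated actuators
and sensors \cite{Willems}. We need no other information about $F$.

\begin{theorem}\label{thm:local}
For every scheme \eqref{eq:plant} with matrices as above satisfying
\eqref{eq:stable}, every $n\ge1$, and every $\varrho>0$,
\[
 \frac1{6200}\,H^{-1}\le C^{-1}\le H^{-1}.
\]
\end{theorem}

\begin{proof}
Write $|u|_H^2=|u|^2+\kappa^2|Fu|^2$, and let
$\mathcal Rw=\sum_j\mathcal R_jw_j$ for $w=(w_0,\dots,w_J)$. Then
$C^{-1}=\mathcal R\mathcal R^\top$. As in the theory of additive Schwarz
methods \cite{Oswald}, it suffices to show that $|\mathcal Rw|_H\le|w|$, and
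that every $u$ can be written as $u=\mathcal Rw$ with $|w|^2\le6200\,|u|_H^2$.
Indeed, $H^{1/2}\mathcal R$ then has norm at most $1$ and a right inverse of
norm at most $\sqrt{6200}$.

We use the following consequence of Parseval's identity. If $\Psi$ is a matrix
of rational functions without poles in the closed unit disc, then the block
operator $\Psi(Z)$ is a truncated convolution, and its norm is at most
$\max_{|\zeta|=1}|\Psi(\zeta)|$. The symbol of $X_j$ is $x_j=2^j(1-\zeta^2)$.
For $|\zeta|\le1$, we have $\operatorname{Re}x_j\ge0$, and hence
$|1+x_j|^2\ge1+|x_j|^2$. Comparing the sum of a unimodal function with its
integral, we also get
\begin{equation}\label{eq:sum}
 \sum_j\frac{|x_j|^2}{(1+|x_j|^2)^2}
 \le\frac14+\frac1{\ln2}\int_0^\infty\frac{t\,dt}{(1+t^2)^2}
 =\frac14+\frac1{2\ln2}<1 .
\end{equation}

For the upper bound, let $u_j=(I+\kappa X_jF)^{-1}w_j$ and
$\widetilde\psi(x)=x/(1+x)^3$. Since $F$ commutes with $Z$,
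\[
 \mathcal Rw=\sum_j\psi(X_j)u_j,\qquad
 \kappa F\mathcal Rw=\sum_j\widetilde\psi(X_j)\,\kappa X_jFu_j .
\]
Both $\sum_j|\psi(x_j)|^2$ and $\sum_j|\widetilde\psi(x_j)|^2$ are bounded by
the sum in \eqref{eq:sum}. With \eqref{eq:passive}, we obtain
\[
 |\mathcal Rw|_H^2\le\sum_j\big(|u_j|^2+\kappa^2|X_jFu_j|^2\big)\le|w|^2 .
\]

For the lower bound, we use a rational partition of unity. Let
\[
 p(x)=\frac{x^3(x^2+5x+10)}{(1+x)^5}=1-\frac{1+5x+10x^2}{(1+x)^5},
 \qquad p'(x)=\frac{30x^2}{(1+x)^6}.
\]
We define $\phi_0,\dots,\phi_J$ by
\[
 \psi(x)\phi_j(x)=
 \begin{cases}
  p(x),&j=0,\\
  p(x)-p(x/2),&0<j<J,\\
  1-p(x/2),&j=J.
 \end{cases}
\]
The operators $\phi_j(X_j)$ exist, since $X_j$ has the single eigenvalue $2^j$.
Because $X_j/2=X_{j-1}$, the sum $\sum_j\psi(X_j)\phi_j(X_j)$ telescopes to the
identity. Hence $u=\mathcal Rw$ for
\[
 w_j=\phi_j(X_j)\big(u+X_j\,\kappa Fu\big).
\]
We estimate the functions $\phi_j$ for $\operatorname{Re}x\ge0$.

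For $j=0$, only $|x|\le2$ occurs. From $x^2+5x+10=(1+x)^2+3(1+x)+6$, we get
\[
 |\phi_0(x)|\,(1+|x|^2)^{1/2}\le|x|\Big(|1+x|+3+\frac6{|1+x|}\Big)\le18 .
\]
For $0<j<J$, we use $|1+tx|\ge t|1+x|$ for $0<t\le1$. This gives
\[
 |\phi_j(x)|
 =\Big|30\,x(1+x)^3\int_{1/2}^1\frac{t^2\,dt}{(1+tx)^6}\Big|
 \le\frac{70\,|x|}{|1+x|^3}.
\]
The map $(u,\kappa Fu)\mapsto(w_j)_{j<J}$ has a symbol with the rows
$\phi_j(x_j)\,(1,x_j)$. Bounding its Frobenius norm by means of \eqref{eq:sum},
we find
\[
 \sum_{j<J}|w_j|^2\le(18^2+70^2)\,|u|_H^2 .
\]
For $j=J$, we write $\phi_J(x)=x^{-2}\chi(x)$ with
$\chi(x)=(1+x)^3(1-p(x/2))$. For $\xi=x/2$, we have $|1+x|\le2|1+\xi|$ and
$|1+5\xi+10\xi^2|\le11(1+|\xi|^2)\le11|1+\xi|^2$. Thus $|\chi(x)|\le88$. The
Neumann series shows that $(I-Z^2)^{-1}$ has norm at most $n$, so that
$X_J^{-1}$ has norm at most $1/4$. Therefore,
\[
 |w_J|=\big|\chi(X_J)\big(X_J^{-2}u+X_J^{-1}\kappa Fu\big)\big|
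 \le22\big(|u|+\kappa|Fu|\big).
\]
Altogether, $|w|^2\le(324+4900+968)\,|u|_H^2\le6200\,|u|_H^2$.
\end{proof}

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem~\ref{thm:local}, let $u$ solve \eqref{eq:H},
and let $\varepsilon\in(0,1)$. The PCG method with the preconditioner $C$ and
zero initial guess computes $\hat u$ with
\[
 |F(u-\hat u)|^2+\varrho|u-\hat u|^2\le\varepsilon^2|z_d|^2
\]
in $O(\log(2/\varepsilon))$ iterations, each consisting of $2J+4$ sweeps.
Suppose in addition that $\mathsf M$ and $\mathsf C$ are diagonal of size
$n_h$, that $\mathsf K$ has $O(n_h)$ nonzero entries, and that the columns of
$\mathsf E$ are multiples of distinct unit vectors. Then the total work is
$O(N\log(2n)\log(2/\varepsilon))$, uniformly in $\varrho>0$.
\end{corollary}

\begin{proof}
Testing \eqref{eq:H} with $u$ gives $\varrho|u|_H^2\le|z_d|^2$. The iteration
count follows as in Corollary~\ref{cor:pcg}. A multiplication by $H$ takes two
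sweeps, and one by $C^{-1}$ takes $2(J+1)$. Under the additional assumptions,
the matrix
$\tau^{-2}\mathsf M+(2\tau)^{-1}\mathsf C+2^j\kappa\,\mathsf E\mathsf E^\top$
of each time step is diagonal. So each sweep costs $O(N)$ operations.
\end{proof}

\begin{remark}
We have not tried to optimize the constant. Theorem~\ref{thm:local} needs
neither a mesh hierarchy nor a geometric control condition on $\omega$, and the
bound does not depend on the contrast of the coefficients. The $J+1$ terms in
\eqref{eq:C} can be evaluated in parallel. Condition \eqref{eq:stable} holds
for every $\tau$ if $\mathsf M$ is a mass matrix plus $\theta\tau^2\mathsf K$
with $\theta\ge1/4$. The theorem thus also covers these unconditionally stable
Newmark schemes, for which each time step requires an elliptic solve.
\end{remark}

\section{Comparison with Local Preconditioners}\label{sec:comparison}

We return to the setting of Section~\ref{sec:lumping}. One may ask whether $G$
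can be omitted or replaced by a multiple of the identity. For $\beta\ge0$, let
\[
 (P_\beta y)^k=(By)^k+\kappa\,y^{k+1}+\beta\,v^k .
\]
The choice $\beta=0$ gives the classical matching factor.

\begin{proposition}\label{prop:local}
Let $\alpha$ be independent of time, assume \eqref{eq:CFL}, and let
$\varrho=(\tau T)^2$. Suppose that $A_0$ has eigenvalues $\lambda_-\le\kappa$
and $\lambda_+\ge c_1\tau^{-2}$, with $c_1>0$. Then, for every $\beta\ge0$,
\[
 \operatorname{cond}\big((P_\beta^*P_\beta)^{-1}S\big)\ge c\,n
 \qquad\text{and}\qquad\operatorname{cond}(S)\ge c\,n^2 ,
\]
where $c>0$ depends only on $c_1$ and $d$.
\end{proposition}

\noindent
Here $\operatorname{cond}$ is the ratio of the extreme eigenvalues. Since $S$
acts in the lumped inner product, $\operatorname{cond}(S)$ is the condition
number obtained with the diagonal preconditioner. The assumptions on the
eigenvalues hold for fixed $T$, $\tau\simeq h$, and sufficiently small $h$.

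\begin{proof}
We may assume that $n$ is large, and we may use complex test vectors. Note that
$\kappa\tau=1/T$ and $T\sqrt\kappa=\sqrt n$. By \eqref{eq:lump}, the first
condition number is equivalent to $(\max\Theta/\min\Theta)^2$, where
\[
 \Theta(y)=\frac{\|P_\beta y\|}{\|By\|+\kappa\|y\|}.
\]
Let $e$ be a normalized eigenfunction of $A_0$ with eigenvalue $\lambda$. For
$0<\mu<4\tau^{-2}$, define $\vartheta\in(0,\pi)$ by
$2\sin(\vartheta/2)=\tau\sqrt\mu$. Set
$y^k=(k/n)^2\exp(\mathrm ik\vartheta)\,e$ for $k\ge0$. Then
$\|y\|\simeq\sqrt T$, and taking differences gives
\begin{equation}\label{eq:test}
 |a^k+\mu y^k|\le\frac2{T^2}+\frac{4\sqrt\mu}T,\qquad
 \Big|\,|v^k|-\sqrt\mu\,|y^k|\,\Big|\le\frac2T .
\end{equation}

First, take $\lambda=\lambda_-$ and $\mu=\lambda_-+\kappa\le2\kappa$. Then
\[
 (P_\beta y)^k=a^k+\mu y^k+\kappa\tau v^{k+1}+\beta v^k ,
\]
and \eqref{eq:test} yields
$\|P_\beta y\|\lesssim\sqrt\kappa\,(T^{-1}+\beta)\|y\|$. Hence
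$\min\Theta\lesssim(1+\beta T)/\sqrt n$.

Next, take $\lambda=\mu=\lambda_+$. Now \eqref{eq:test} gives
$\|By\|\lesssim\kappa\|y\|$ and
$\tau\sum_{k<n}|v^k|^2\gtrsim\tau^{-2}\|y\|^2$. Thus
$\max\Theta\ge c_2\beta T-c_3$ with positive constants $c_2$ and $c_3$.

Finally, if only $y^n$ is nonzero, then $\|By\|=\tau^{-2}\|y\|=n\kappa\|y\|$
and $\Theta(y)=1$. It follows that $\max\Theta\gtrsim1+\beta T$, which proves
the first estimate. The Rayleigh quotients of $S$ at the last two test vectors
are $\lesssim1$ and $\gtrsim n^2$, respectively. This proves the second one.
\end{proof}

\section{Conclusions and Outlook}

For distributed control and observation of the wave equation, linear complexity
does not require the coupling $\varrho=h^4$. On uniformly refined meshes, under
a strict CFL condition, and for bounded, uniformly elliptic coefficients of
bounded variation in time, two damped explicit sweeps precondition the
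mass-lumped Schur complement for every $\varrho>0$. The regularization parameter
can therefore be chosen according to the admissible control cost, and the mesh
according to the desired resolution. For time-independent coefficients and
collocated control and observation on an arbitrary set, the same robustness is
obtained with $O(\log n)$ sweeps. In both cases, mass lumping keeps the sweeps
explicit.

Our results concern the algebraic systems. We have not estimated the
discretization error, and we report no numerical experiments. Removing the
factor $\log(2/\varepsilon)$ by nested iteration, as in \cite{LLSY}, would
require such error estimates together with a suitable prolongation. We do not
know whether the logarithm in Corollary~\ref{cor:local} can be avoided.
Different control and observation sets, box constraints, and the unstructured
space-time meshes of \cite{LLSYwave} are not covered by the present analysis.

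\end{document}
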